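\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Bits Must a Client Exchange? A Tight Uplink--Downlink Trade-off for Learning Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A halfspace with margin $\gamma$ can be learned from one uplink bit per client if the server sends each client about $\gamma^{-2}$ bits, or from about $\gamma^{-2}$ uplink bits if the server sends nothing. This paper shows that, unless the number of clients is exponentially large, no two-way conversation can make both numbers polynomially smaller. Suppose that $n$ clients hold one example each, and that the uplink and downlink capacities of each client add up to $\Lambda$. Then the smallest learnable margin has order $((\Lambda+\log n)\log^3 n)^{-1/2}$, and the optimal excess risk for convex Lipschitz losses has order $((\Lambda+\log n)\log n)^{-1/2}$. The lower bounds hold for every $n$, all bit error rates and unlimited interaction. The upper bounds hold once $n$ exceeds a fixed polynomial in the link parameters. The main tool is a bound on two-way protocols at complex values of the input correlation.
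\end{abstract}

\section{Introduction}
In distributed learning, a server trains a model on examples that stay with the clients. Much of the theory charges only for the uplink. With a free downlink, one bit per example is enough to run any statistical query algorithm \cite{bd,svw}, including the Perceptron. However, the client must first be told the query, and for a linear model the query contains the current weights.

For halfspaces with margin $\gamma$, random projection \cite{av} reduces the dimension to $\tilde O(\gamma^{-2})$. One can then send the example up or the model down, at a cost of $\tilde O(\gamma^{-2})$ bits per client either way. Whether interaction is needed for such problems was asked in \cite{stu,danf}. Dagan and Feldman \cite{df} proved that it is: without a downlink, one needs $\Omega(\gamma^{-0.39})$ bits per client or exponentially many clients. Polynomial approximation removes the downlink for convex losses, again with exponentially many clients \cite{wgsx}. These results leave open how many bits a client must exchange \emph{in total}, and whether interaction reduces that total. To our knowledge, the best available lower bound comes from guessing the downlink messages and applying \cite{df}. It leaves the exponent of $1/\gamma$ anywhere between about $2/5$ and $2$.

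We settle this question for noisy uplinks and downlinks, a setting taken from the study of bit error rates (BERs) by Qu, Song, Tsui and Mao \cite{qu}. In their analysis of federated averaging, errors that enter the aggregate linearly are divided by the number of clients, while errors that precede the local computation are not. In both cases the damage scales with the numerical range involved. We give an optimal protocol in which similar effects appear, and we prove that the errors it fails to average cannot be averaged by any protocol.

Our contributions are the following.

\noindent1) We prove that learning with margin $\gamma$ requires $\Lambda+\log n=\Omega(\gamma^{-2}/\log^3 n)$, where $\Lambda$ is the total capacity per client. Excess risk $\alpha$ requires $\Lambda+\log n=\Omega(\alpha^{-2}/\log n)$. Both bounds allow any number of rounds.

\noindent2) With polynomially many clients or more, we match both bounds up to constant factors, for every split of $\Lambda$ between the two directions. In this regime, interaction gains only a constant factor once the downlink is counted.

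\noindent3) We show that a two-way protocol of capacity $\Lambda$ has advantage at most $e^{-k}$ between two laws of the input correlation that share $k$ moments and lie in a window of width about $\sqrt{k/(\Lambda+k)}$. This extends the Gap-Hamming bound \cite{cr} to exponentially small advantage.

Section II defines the model. Section III explains and states the result. Section IV works out examples and discusses related techniques, and Section V concludes. All proofs are in the Appendix.

\section{System Model}
We first describe the two learning tasks and then the links. Norms of vectors are Euclidean, and $c,C$ denote positive universal constants.

\subsection{Learning Linear Models}
There are one server and $n\ge2$ clients. Each client holds one independent example $(x,y)\in\R^d\times\{\pm1\}$ from an unknown distribution. We write $z=yx$.

In \emph{risk minimization}, a loss $\varphi:\R\to\R$ is given and $R(w)=\E\varphi(\ip{w}{z})$. The server outputs any $\hat w\in\R^d$. Its excess risk is
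\begin{equation}
\E R(\hat w)-\min_{\|w\|\le1}R(w).
\end{equation}
In \emph{learning with margin $\gamma$}, some unit vector $w^*$ satisfies $\ip{w^*}{z}\ge\gamma$ almost surely. The server must output a classifier, not necessarily linear, with expected error at most $1/10$.

\subsection{Learning over Two-Way Noisy Links}
The link of each client consists of $b$ downlink bits with BER $p_d$ and $\ell$ uplink bits with BER $p_u$, where $p_d,p_u\in[0,1/2]$. All flips are independent. Define
\begin{equation}
B=b(1-2p_d)^2,\quad U=\ell(1-2p_u)^2,\quad \Lambda=B+U.
\end{equation}
Up to constant factors, $B$ and $U$ are the Shannon capacities of the two directions. On error-free links, $\Lambda=b+\ell$.

The bits of a link may alternate in any order, and the server may interleave different links freely. Computation, private randomness and public randomness are free. The server may use everything it has received. A client may use its example and the bits it has received, but no side information such as timing. For the lower bounds, we also let both ends see every output of their link, and we let the order of its bits depend on those outputs.

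\section{Bits per Client: Uplink vs. Downlink}
We first explain where the rates come from and then state them precisely.

\subsection{Intuitive Analysis}
A stochastic gradient has the form $\varphi'(u)z$ with $u=\ip{w}{z}$. Errors in the factor $z$ enter linearly. After rescaling they have mean zero, so they average out over the clients. Errors in $u$ pass through $\varphi'$ and leave a bias. This is the asymmetry of \cite{qu}, but it depends on where an error enters the computation and not on the direction in which the bit travels. A link determines $u$ only to within $\Lambda^{-1/2}$.

Two steps move part of this error into the class that averages. First, we split the link into about $m$ blocks, each giving an independent estimate of $u$. Products of these estimates are linear in each error. They therefore give unbiased estimates of polynomials of degree about $m$, with variance $e^{O(m)}$, which $n$ clients absorb when $m\approx\log n$. Second, we shrink the range. A pilot estimate confines $u$ to a window of width $\sigma\approx\sqrt{m/\Lambda}$. A polynomial of degree $m$ resolves $\sigma/m$ in the middle of this window and $\sigma/m^2$ at its end. These two resolutions are the excess risk and the margin.

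\subsection{Theoretical Analysis}
\noindent\textbf{Assumption 1.} \textit{The examples satisfy $\|x\|\le1$, and $\varphi$ is convex and $1$-Lipschitz.}

\noindent\textbf{Assumption 2 (upper bounds only).} \textit{$U>0$ and $n\ge(1+\Lambda+1/U)^{16}$.}

Under Assumption 1, let $\alpha^*$ be the supremum over $d$ and $\varphi$ of the minimax excess risk. Let $\gamma^*$ be the infimum of the margins that can be learned in every dimension. Trivially $\alpha^*,\gamma^*\le1$.

\noindent\textbf{Theorem 1.} \textit{Let $L=\ln n$. For all $n\ge2$ and all link parameters,
\begin{equation}
\alpha^*\ge\frac{c}{\sqrt{L(\Lambda+L)}},\qquad
\gamma^*\ge\frac{c}{\sqrt{L^3(\Lambda+L)}}.
\label{lower}
\end{equation}
The first bound holds for the hinge loss $\varphi(t)=(\frac14-t)_+$ in every dimension $d\ge CL(\Lambda+L)$. The second holds in every dimension $d\ge CL^4(\Lambda+L)$. Under Assumption 2,
\begin{equation}
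\alpha^*\le\frac{C}{\sqrt{L(\Lambda+L)}},\qquad
\gamma^*\le\frac{C}{\sqrt{L^3(\Lambda+L)}},
\label{upper}
\end{equation}
and these bounds are attained by protocols that visit each client once.}

\noindent\textit{Proof.} See the Appendix.

In the sum $\Lambda+L$, the first term comes from the bits actually sent. The second appears because about $\log n$ downlink bits can be guessed, at the price of discarding most clients. The remaining powers of $L$ are the gain from averaging.

\noindent\textbf{Remark 1 (What more clients can buy).} In the range of Assumption 2, the capacity needed for the two tasks is determined by
\begin{equation}
\Lambda+L\asymp\frac1{\alpha^2L}
\qquad\text{and}\qquad
\Lambda+L\asymp\frac1{\gamma^2L^3}.
\end{equation}
Even $\exp(\gamma^{-o(1)})$ clients must exchange $\gamma^{-2+o(1)}$ bits each. Guessing the downlink and applying a non-interactive lower bound cannot prove this. That argument multiplies $n$ by $2^b$, and by (\ref{upper}) the non-interactive problem is solvable with $\exp(O(\gamma^{-1/2}))$ clients. It therefore stops at the exponent $1/2$.

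\noindent\textbf{Remark 2 (The exchange rate between the directions).} Under Assumption 2, the rates depend on the link only through $B+U$. Hence $b$ downlink bits are worth $\ell$ uplink bits when
\begin{equation}
b(1-2p_d)^2=\ell(1-2p_u)^2.
\end{equation}
Moving the whole capacity to the uplink preserves Assumption 2 and makes the protocol non-interactive. It changes $\alpha^*$ and $\gamma^*$ by at most a constant factor.

\section{Examples and Discussions}
The results are theoretical, and we report no experiments.

\subsection{Examples}
\noindent\textbf{Polynomially many clients}: Take error-free links, a fixed $K\ge32$ and $n=\lceil\gamma^{-K}\rceil$. As $\gamma\to0$, the least total $b+\ell$ for margin $\gamma$ is $\Theta(\gamma^{-2}/\log^3(1/\gamma))$. A single uplink bit suffices if the rest is spent on the downlink. With $n=\lceil\alpha^{-K}\rceil$, the least total for excess risk $\alpha$ is $\Theta(\alpha^{-2}/\log(1/\alpha))$.

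\noindent\textbf{Dependence on the dimension}: By the dimension statement in Theorem 1, learning with margin $c\sqrt{L/d}$ in $\R^d$ requires $\Lambda+L\ge d/(CL^4)$. Up to logarithms, the link must be able to carry a whole model or a whole example.

\noindent\textbf{Local privacy}: Suppose that each client receives its $b$ bits and then sends one $\varepsilon$-differentially private report of any finite length, with $\varepsilon\le1$. The bounds (\ref{lower}) hold with $\Lambda=B+\varepsilon$, as noted in the proof of Lemma 1. Randomized response on one bit is an uplink with $U=\tanh^2(\varepsilon/2)$. Thus, when Assumption 2 holds for this $U$, Theorem 1 also gives the optimal accuracy of locally private learning for every downlink capacity.

\subsection{Related Techniques and Scope}
Our hard distributions follow the plan of \cite{df}: they are moment-matched mixtures of product measures around a hidden sign vector. The square nodes in Lemma 3 come from the dual polynomial for OR \cite{spalek}. The protocol uses products of independent estimates, as in \cite{css,wgsx}, and writes a convex loss as a mixture of kinks, as in \cite{wgsx}. A pilot followed by a polynomial estimator is standard in functional estimation \cite{cl}. A rate of the same shape as $\alpha^*$ appears in \cite{vkvk} for estimating a population of coin biases.

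The new ingredient is Lemma 1. The known bounds for Gap-Hamming and correlation estimation \cite{cr,hlps,gstw} show that one link resolves a correlation only to about $\Lambda^{-1/2}$. This is not enough here, because $n$ clients can amplify a polynomially small advantage. The closest earlier result is that of Rao and Yehudayoff \cite{ry}, who proved Gaussian decay for the characteristic function of the inner product on large rectangles. It suggested the use of imaginary correlations. Beckner's inequality \cite{beckner} then gives a dimension-free bound that also covers noisy links.

Theorem 1 concerns one example per client and a cap on every link. It does not bound the number of rounds needed with a free downlink, which is a separate question in \cite{df}. The constants and the exponent $16$ are not optimized.

\section{Conclusion}
We determined the two-way communication per client needed to learn linear models from many clients. It is nearly quadratic in the inverse margin or the inverse excess risk, and more clients reduce it only by the stated powers of $\log n$. Although federated averaging treats the two directions differently, the optimal rates in this regime depend only on the sum of their capacities.

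\section*{Appendix}
\subsection{Proof of Theorem 1}
We begin with the lower bounds. For $a\in\{\pm1\}^D$ and $u\in[-1,1]$, let $N_u(a)$ be the law of $\xi\in\{\pm1\}^D$ with independent coordinates of mean $ua_j$.

Suppose that Alice holds $a$ and Bob holds $\xi$. They communicate over one link of Section II, and then Alice accepts or rejects. Let $\Psi(a,\xi)$ be the acceptance probability. For $\omega\in\mathbb C$, define the polynomial
\begin{equation}
F(\omega)=\E\Big[\Psi(a,\xi)\prod_{j=1}^D(1+\omega a_j\xi_j)\Big],
\label{F}
\end{equation}
where $a$ and $\xi$ are independent and uniform. For real $u\in[-1,1]$, $F(u)$ is the acceptance probability when $a$ is uniform and $\xi\sim N_u(a)$.

\noindent\textbf{Lemma 1.} \textit{If $\rho,\eta\in[-\frac12,\frac12]$, then $|F(\rho+i\eta)|\le e^{4\Lambda\eta^2}$.}

\noindent\textbf{Lemma 2.} \textit{Let $k\ge1$ be an integer and $A=\frac1{20}\sqrt{k/(\Lambda+k)}$. If two laws $\mu,\mu'$ on $[-A,A]$ have the same first $k$ moments, then $|\int F\,d\mu-\int F\,d\mu'|\le e^{-k}$.}

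\noindent\textbf{Lemma 3.} \textit{For each integer $k\ge1$, there are laws $\nu_0$ on $[0,16k^2]$ and $\nu_1$ on $[1,16k^2]$ with the same first $k$ moments, such that $\nu_0(\{0\})\ge\frac34$ and $\nu_1(\{1\})\ge\frac34$.}

The lemmas are proved in Appendix-B. Set $k=\lceil\ln(100n)\rceil$ and $D=d-1$. For each task we construct distributions $P_{\theta,a}$, where $\theta\in\{0,1\}$ and $a\in\{\pm1\}^D$ are drawn uniformly. Write $\bar u=\ip{a}{\xi}/D$.

\medskip\noindent1) \textit{The instances.}
For risk minimization, let $h=A/(4k)$. Draw $V\sim\nu_\theta$, set $u=\pm h\sqrt V$ with a uniform sign, and draw $\xi\sim N_u(a)$. The two laws of $u$ lie in $[-A,A]$ and share their first $k$ moments. Let $z$ be one of
\begin{equation}
\tfrac12\big(\tfrac{\xi}{\sqrt D},1\big),\ \
\big(0,-\tfrac18\big),\ \
\tfrac12\big(\tfrac a{\sqrt D},0\big),\ \
-\tfrac14\big(\tfrac a{\sqrt D},0\big),
\label{types}
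\end{equation}
each with probability $1/4$. Take $y$ uniform and $x=yz$.

For the margin task, let $h=A/(16k^2)$ and take $y$ uniform. Draw $V\sim\nu_\theta$ if $y=1$, and $V\sim\nu_{1-\theta}$ if $y=-1$. Set $u=yhV$, draw $\xi\sim N_u(a)$, and let $x=(\xi/\sqrt D,1)/\sqrt2$.

\medskip\noindent2) \textit{No protocol can identify $\theta$.}
Fix a protocol and a randomized test of its output. Let $H_i$ be the probability that the test accepts when $a$ is uniform, clients $1,\dots,i$ draw from $P_{1,a}$, and the others draw from $P_{0,a}$.

To compare $H_i$ with $H_{i-1}$, let Bob play client $i$, building its example from $\xi$. Alice knows $a$, so she can simulate the server and all other clients. They communicate only over link $i$, however the links are interleaved.

In the first instance, the last three types in (\ref{types}) do not depend on $\theta$. So $H_i-H_{i-1}$ is $1/4$ times a difference bounded in Lemma 2. In the second instance, it is the average of two such differences, one for each label. In both cases,
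\begin{equation}
|H_n-H_0|\le ne^{-k}\le 0.01.
\label{hybrid}
\end{equation}

\medskip\noindent3) \textit{Lower bound on the excess risk.}
For $w=(w_0,v)\in\R^D\times\R$, put $\lambda=2\ip{w_0}{a}/\sqrt D$ and $t=1-2v$. The expected losses of the four types in (\ref{types}) are at least
\begin{equation*}
\tfrac14\E(t-\lambda u)_+,\quad \tfrac{5-t}{16},\quad
\tfrac14(1-\lambda)_+,\quad \tfrac{2+\lambda}8.
\end{equation*}
The first bound uses Jensen's inequality and $\E[\xi\mid u]=ua$. The last two terms add up to $\frac38+\frac18|1-\lambda|$. Since $|u|\le\frac12$, replacing $\lambda$ by $1$ changes the first term by at most $\frac18|1-\lambda|$. Therefore
\begin{equation}
R(w)\ge\tfrac{11}{64}+\tfrac1{16}g_\theta(t),\quad
g_\theta(t)=\E(t-u)_+-\tfrac t4.
\label{risk}
\end{equation}
Let $t_\theta=-\theta h$. By Lemma 3 and symmetry, $\Pr(u<t_\theta)\le\frac18$ and $\Pr(u\le t_\theta)\ge\frac12$. So $g_\theta$ has slope at most $-\frac18$ to the left of $t_\theta$, and at least $\frac14$ to the right.

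The vector with $w_0=a/(2\sqrt D)$ and $t=t_\theta$ lies in the unit ball. Its risk exceeds the right side of (\ref{risk}) by at most $\E|\bar u-u|/16\le1/(16\sqrt D)$. Hence, for every $w$,
\begin{equation*}
R(w)-\min_{\|w'\|\le1}R(w')\ge\frac{|t-t_\theta|}{128}-\frac1{16\sqrt D}.
\end{equation*}
Consider the test that declares $\theta=1$ when the output has $t\le-h/2$. By (\ref{hybrid}), it errs with probability at least $0.495$, and then $|t-t_\theta|\ge h/2$. If $\sqrt D\ge128/h$, the excess risk averaged over $(\theta,a)$ is at least $h/1024$. As $h=1/(80\sqrt{k(\Lambda+k)})$ and $k\asymp L$, the first bound in (\ref{lower}) follows.

\medskip\noindent4) \textit{Lower bound on the margin.}
When $u=0$, $\xi$ is uniform whatever $a$ is. Let $\psi$ be the probability that the output classifier labels such a point $+1$. Its error is at least $\frac38(1-\psi)$ under $P_{0,a}$, and at least $\frac38\psi$ under $P_{1,a}$. Apply (\ref{hybrid}) to the test that accepts with probability $\psi$. The expected error, averaged over $(\theta,a)$, is at least $\frac3{16}\cdot0.99>0.18$.

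Now condition each example on $|\bar u-u|\le h/4$. If $D\ge32h^{-2}\ln(200n)$, Hoeffding's inequality shows that this changes its law by at most $1/(100n)$ in total variation. Counting the $n$ training examples and one test example, the average error remains above $0.16$.

After conditioning, $y\big(\bar u+(-1)^\theta h/2\big)\ge h/4$ always holds. The unit vector parallel to $(a/\sqrt D,(-1)^\theta h/2)$ thus has margin at least $h/8$. Since $h=1/(320\sqrt{k^3(\Lambda+k)})$, this proves the second bound in (\ref{lower}).

\medskip
For the upper bounds we need one more lemma.

\noindent\textbf{Lemma 4.} \textit{Let $m\ge3$ be odd, $r=6m$ and $\sigma>0$. Let $Y_1,\dots,Y_{3r+1}$ be independent, with a common unknown mean $u\in[-1,1]$ and variances at most $\sigma^2$. For each of the following properties, there is a statistic $S$ with $\E S^2\le100^r$ whose mean $\bar S$ has that property.}

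\textit{(a) For a given convex $1$-Lipschitz $\varphi$ and all $u'\in[-1,1]$, $\varphi(u)-\varphi(u')\le\bar S(u-u')+48\sigma/m$.}

\textit{(b) $\bar S\ge\frac12\mathbf 1\{u\le0\}$ and $u\bar S\le32\sigma/m^2$.}

Let $\kappa=n^{1/16}$, so that $1+\Lambda+1/U\le\kappa$. If $\kappa<100^{18}$, then $n$ and $\Lambda$ are bounded and (\ref{upper}) is trivial. Otherwise, let $m\ge3$ be the largest odd integer with $100^{6m}\le\kappa$. Then $m\asymp L$. Set
\begin{equation*}
r=6m,\quad N=3r+2,\quad \sigma^2=\frac{\pi N}{\max\{B,U,N\}}.
\end{equation*}
Note that $\E S^2\le\kappa$ in Lemma 4, and that $2^N\le\kappa$.

\medskip\noindent5) \textit{Reducing the dimension.}
Let $d'=\lceil\kappa^4\rceil$, and let $\Gamma\in\R^{d'\times d}$ be public, with independent $\mathcal N(0,1/d')$ entries. Let $w^*$ be the optimal vector of the task. Write $z'$ and $w'$ for the projections of $\Gamma z$ and $\Gamma w^*$ onto the unit ball.

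For $v,v'$ in the unit ball, $\ip{\Gamma v}{\Gamma v'}$ has mean $\ip{v}{v'}$ and variance at most $2/d'$. Also $\|\Gamma z-z'\|\le\big|\|\Gamma z\|^2-\|z\|^2\big|$. So $\E\|\Gamma z-z'\|^2\le2/d'$, and the same holds for $w^*$. Put $\Delta=\ip{w'}{z'}-\ip{w^*}{z}$. Then
\begin{align*}
\Delta={}&\ip{w'-\Gamma w^*}{z'}+\ip{\Gamma w^*}{z'-\Gamma z}\\
&+\ip{\Gamma w^*}{\Gamma z}-\ip{w^*}{z},
\end{align*}
and Cauchy--Schwarz gives $\E|\Delta|\le3\sqrt{2/d'}\le5/\kappa^2$.

\medskip\noindent6) \textit{One client.}
To send a vector $v$ of the unit ball with one bit, choose a random unit vector $\hat v$ with mean $v$. Transmit $\mathrm{sign}\ip{g}{\hat v}$, where $g$ is a fresh public standard Gaussian vector. If the received bit is $s$ and the BER is $p$, then $\sqrt{\pi/2}\,sg/(1-2p)$ has mean $v$. Its variance in any unit direction is at most $\pi/(2(1-2p)^2)$. A \emph{block estimate} is an average of independent estimates of this kind.

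Suppose that the server holds $w$ in the unit ball and the client holds $z'$. Let $u=\ip{w}{z'}$. We construct an estimate $\hat g$ at the server with
\begin{equation}
\|\E\hat g-\bar Sz'\|\le1/\kappa,\qquad \E\|\hat g\|^2\le4\kappa^{14}.
\label{oracle}
\end{equation}
There are three cases, according to the largest of $U$, $B$ and $N$.

\emph{$U$ is largest.} The client sends $N$ block estimates $V_1,\dots,V_N$ of $z'$, each using $\lfloor\ell/N\rfloor\ge\ell/(2N)$ bits. Their directional variances are at most $\sigma^2\le\pi$. The server computes $S$ from $Y_i=\ip{w}{V_i}$, $i<N$, and sets $\hat g=SV_N$. This has mean $\bar Sz'$ and second moment at most $\kappa(1+\pi d')$.

\emph{$B$ is largest.} The server sends $N$ block estimates $V_i$ of $w$ in the same way. The client computes $S$ from $Y_i=\ip{V_i}{z'}$, $i<N$. For a public uniform index $j\le d'$, it clips $Sz'_j$ to $[-\kappa^2,\kappa^2]$, rounds the result without bias to $\pm\kappa^2$, and sends the sign $\ell$ times. If $\bar s$ is the average of the received bits, the server sets $\hat g=d'\kappa^2\bar s\,e_j/(1-2p_u)$.

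Clipping changes $Sz'_j$ by at most $(Sz'_j)^2/\kappa^2$, so the bias has norm at most $\E S^2/\kappa^2\le1/\kappa$. The second moment is at most $d'^2\kappa^4(1+1/U)\le4\kappa^{13}$.

\emph{$N$ is largest.} We simulate the previous case with one error-free bit per block, so that the variances are at most $\pi/2\le\sigma^2$. The client treats a public uniform string of $N$ bits as its downlink message. The server multiplies $\hat g$ by $2^N$ if this string equals the message it would have sent, and by $0$ otherwise. The mean is unchanged, and the second moment grows by the factor $2^N\le\kappa$.

\medskip\noindent7) \textit{Aggregation.}
Starting from $w_1=0$, the server runs projected stochastic gradient descent on the unit ball. It uses client $t$ at step $t$, with step size $1/(G\sqrt n)$ and $G=2\kappa^7$. Expanding $\|w_{t+1}-w'\|^2$ and summing over $t$ gives
\begin{equation*}
\frac1n\sum_{t=1}^n\E\ip{\hat g_t}{w_t-w'}\le\frac G{\sqrt n}=\frac2\kappa.
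\end{equation*}
The output is $\hat w=\Gamma^\top w_T$ for a uniform $T\le n$. For a fresh example, let $u=\ip{w_T}{z'}$ and $u'=\ip{w'}{z'}$. The example of client $t$ is independent of $(\Gamma,w_t)$, so (\ref{oracle}) yields
\begin{equation}
\E[\bar S(u-u')]\le4/\kappa.
\label{sgd}
\end{equation}
For risk minimization, Lemma 4(a), (\ref{sgd}) and step 5 give
\begin{equation*}
\E R(\hat w)-R(w^*)\le48\sigma/m+11/\kappa.
\end{equation*}
For the margin task, use Lemma 4(b) and run the descent with $-\hat g_t$. Then $\E[\bar S(u'-u)]\le4/\kappa$. We have $u'\ge\gamma-|\Delta|$ and $0\le\bar S\le\sqrt\kappa$. Hence
\begin{equation*}
\tfrac\gamma2\Pr(u\le0)\le32\sigma/m^2+9/\kappa.
\end{equation*}
The classifier $\mathrm{sign}\ip{\hat w}{x}$ errs only if $u\le0$. Its expected error is at most $1/10$ once $\gamma$ is at least $20$ times the right side.

Finally, $\sigma^2\asymp L/(\Lambda+L)$. Since $\Lambda\le\kappa$ and $L=16\ln\kappa$, we also have $1/\kappa\le C/\sqrt{L^3(\Lambda+L)}$. This proves (\ref{upper}) and completes the proof of Theorem 1.

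\subsection{Proof of Lemmas}
\noindent1) Proof of Lemma 1

For $f:\{\pm1\}^D\to\mathbb C$, let $\mathcal T_\omega f(a)=\E_\xi[f(\xi)\prod_j(1+\omega a_j\xi_j)]$, with $\xi$ uniform. We use Beckner's two-point inequality and its tensorization \cite{beckner}: if $1<p\le2$ and $1/p+1/p'=1$, then
\begin{equation}
\|\mathcal T_{\pm i\sqrt{p-1}}f\|_{p'}\le\|f\|_p,
\label{beck}
\end{equation}
where the norms are taken under the uniform measure.

By the triangle inequality, we may fix the public randomness. Let $o$ be the sequence of $b+\ell$ outputs of the link, and let $W(o\mid a,\xi)$ be its law. It has two properties.

First, it factors. Given the private randomness, $W(o\mid a,\xi)$ is a product of channel probabilities, each depending only on $o$ and on what the sender holds. Averaging over the two independent private strings gives
\begin{equation*}
W(o\mid a,\xi)=f_o(a)g_o(\xi),\quad
\Psi(a,\xi)=\sum_o\tilde f_o(a)g_o(\xi),
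\end{equation*}
where $g_o\ge0$ and $0\le\tilde f_o\le f_o$.

Second, there is a law $Q$ such that, for all $a$ and $\xi$,
\begin{equation}
\sum_o\frac{W(o\mid a,\xi)^2}{Q(o)}\le e^\Lambda.
\label{renyi}
\end{equation}
Take $Q$ uniform, fix the private randomness, and sum out the bits from last to first. A bit with BER $q$ contributes the factor $2(q^2+(1-q)^2)=1+(1-2q)^2$. The product of these factors is at most $e^\Lambda$. By convexity, (\ref{renyi}) survives averaging over the private randomness.

For the private report of Section IV, let $Q$ draw the downlink bits uniformly and then draw the report of a fixed example. The report contributes a factor of at most $e^\varepsilon$, and the factorization still holds. The rest of the proof uses only these two properties.

Now let $0<|\tau|\le1$ and $p=1+\tau^2$. Write $\varrho_o(a,\xi)=W(o\mid a,\xi)/Q(o)$. H\"older's inequality, (\ref{beck}) and Jensen's inequality give
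\begin{align*}
|F(i\tau)|&\le\sum_o\|\tilde f_o\|_p\,\|\mathcal T_{i\tau}g_o\|_{p'}
\le\sum_o\|f_o\|_p\|g_o\|_p\\
&=\sum_oQ(o)\|\varrho_o\|_p
\le\Big(\E_{a,\xi}\sum_oQ(o)\varrho_o^p\Big)^{1/p}.
\end{align*}
For fixed $(a,\xi)$, the inner sum is the mean of $\varrho_o^{p-1}$ under $W(\cdot\mid a,\xi)$. Since $p-1\le1$, concavity and (\ref{renyi}) bound it by $e^{\Lambda(p-1)}$. Thus
\begin{equation}
|F(i\tau)|\le e^{\Lambda\tau^2},
\label{imag}
\end{equation}
which is also true for $\tau=0$.

For $\omega=\rho+i\eta$, put $\tau=\eta/(1-|\rho|)$, so that $|\tau|\le2|\eta|\le1$. Then
\begin{align*}
1+\omega a_j\xi_j={}&|\rho|\,\big(1+\mathrm{sign}(\rho)a_j\xi_j\big)\\
&+(1-|\rho|)(1+i\tau a_j\xi_j).
\end{align*}
Expand the product in (\ref{F}) accordingly. This selects each coordinate with probability $|\rho|$ and fixes it to a uniform pair with $\xi_j=\mathrm{sign}(\rho)a_j$. Fixing these coordinates leaves a protocol over the same link on the other coordinates. So $F(\omega)$ is an average of values at $i\tau$ of polynomials that satisfy (\ref{imag}), and the lemma follows.

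\medskip\noindent2) Proof of Lemma 2

Write $F(\omega)=\sum_jF_j\omega^j$. The circle $|\omega|=10A$ has radius at most $1/2$, and on it Lemma 1 gives $|F|\le e^{400\Lambda A^2}\le e^k$. By Cauchy's estimate, $|F_j|\le e^k(10A)^{-j}$. The terms with $j\le k$ cancel between $\mu$ and $\mu'$. The difference is therefore at most $2e^k\sum_{j>k}10^{-j}\le e^{-k}$.

\medskip\noindent3) Proof of Lemma 3

For every polynomial $f$ of degree at most $k$, Lagrange interpolation gives
\begin{equation}
f(1)=c_0f(0)+\sum_{j=1}^kc_jf(16j^2).
\label{lag}
\end{equation}
Here $c_0=\prod_{i=1}^k(1-1/(16i^2))>0$, and for $j\ge1$,
\begin{align*}
|c_j|&\le\frac1{16j^2}\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}\\
&=\frac1{16j^2}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac1{8j^2}.
\end{align*}
Hence $\sum_{j\ge1}|c_j|\le\pi^2/48<1/4$. Consider the measures
\begin{equation*}
c_0\delta_0+\sum_{j\ge1}(c_j)_+\delta_{16j^2},\qquad
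\delta_1+\sum_{j\ge1}(-c_j)_+\delta_{16j^2}.
\end{equation*}
By (\ref{lag}), they have the same moments of orders $0,\dots,k$. Their common mass is at least $1$, and each puts mass less than $1/4$ on the nodes $16j^2$, $j\ge1$. Normalizing them gives $\nu_0$ and $\nu_1$.

\medskip\noindent4) Proof of Lemma 4

\emph{The estimator.} We allow any real mean $u$. Put $t=u/(16\sigma)$ and $M=\max\{1,|t|\}$. Let $P(t)=\sum_jP_jt^j$ have degree at most $r$ and $\sum_j|P_j|\le4^r$. Then $|P(t)|\le(4M)^r$.

The pilot $\hat u$ is the median of $Y_{r+1},\dots,Y_{3r+1}$. If $|\hat u|\le8\sigma$, output
\begin{equation*}
S=\sum_{j=0}^rP_j\prod_{i=1}^j\frac{Y_i}{16\sigma}.
\end{equation*}
This expression is independent of $\hat u$, has mean $P(t)$, and has second moment at most $(8M)^{2r}$. If $\hat u>8\sigma$ or $\hat u<-8\sigma$, output a constant $S_+$ or $S_-$ in $[-1,1]$, respectively. Call the probabilities of these three events $q_0,q_+,q_-$.

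The median can be at distance $s$ or more from $u$ only if $r+1$ of its $2r+1$ inputs are. By Chebyshev's inequality and a union bound, this has probability at most $(2\sigma/s)^{2r+2}$. Take $s=8\sigma M$ and put $\delta=(4M)^{-2r-2}$. We obtain
\begin{equation}
q_-\le\delta\ \text{ if }t\ge0,\qquad q_0+q_-\le\delta\ \text{ if }t>1.
\label{pilot}
\end{equation}
The symmetric bounds hold for $t\le0$ and $t<-1$. It follows that $\E S^2\le1+64^r$ for every $u$.

Let $T_m$ be the Chebyshev polynomial. Its coefficients have absolute sum at most $3^m$. Since $m$ is odd, $T_m(s)/s$ is an even polynomial, and $|T_m(s)|=|\sin(m\arcsin s)|$ on $[-1,1]$.

\emph{Part (a).} We first treat $\varphi(u)=|u|$. Define
\begin{equation*}
J(t)=\frac1I\int_0^t\frac{T_m(s)^2}{s^2}\,ds,\qquad P=\frac{3J-J^3}2,
\end{equation*}
where $I$ is chosen so that $J(1)=1$. On $[0,1/m]$ we have $|T_m(s)|\ge2ms/\pi$, so $I\ge4m/\pi^2\ge1$. Thus $P$ is odd, has degree at most $r$, and has absolute coefficient sum at most $2\cdot3^r\le4^r$.

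For $t\ge0$ we have $J\ge0$, so $1-P=(1-J)^2(2+J)/2\ge0$. On $[0,1]$ we have $0\le J\le P\le1$ and $t(1-J(t))\le1/I\le2.5/m$.

Take $S_\pm=\pm1$, and assume by symmetry that $t\ge0$. Then
\begin{equation*}
1-\bar S=q_0(1-P(t))+2q_-\ge0.
\end{equation*}
If $t\le1$, this is at most $2$, and $t(1-\bar S)\le2.5/m+2\delta\le3/m$. If $t>1$, then (\ref{pilot}) gives $1-\bar S\le2(4t)^{-r-2}$, and the same two bounds follow. So $|\bar S|\le1$ and $|u|-\bar Su\le48\sigma/m$. Since $|u'|\ge\bar Su'$, property (a) holds for all real $u,u'$.

A general $\varphi$ can be written on $[-1,1]$ as
\begin{equation*}
\varphi(u)=\beta_0+\beta_1u+\int|u-s|\,d\chi(s),
\end{equation*}
where $|\beta_1|\le1$, and $\chi=\varphi''/2$ is a nonnegative measure on $(-1,1)$ of mass at most $1$. Let $S_s$ be the statistic above, computed from the variables $Y_i-s$, and take $S=\beta_1+\int S_s\,d\chi(s)$. Integrating the inequality for $|\cdot|$ gives (a). Minkowski's inequality gives $\E S^2\le(2+8^r)^2\le100^r$.

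\emph{Part (b).} Take $S_+=0$, $S_-=1$ and
\begin{equation*}
P(t)=\Big(\frac{T_m(\sqrt t)}{m\sqrt t}\Big)^2=\prod_i(1-t/t_i)^2,
\end{equation*}
where the $t_i$ are the squares of the positive roots of $T_m$. This polynomial has degree $m-1$ and absolute coefficient sum at most $9^m\le4^r$. It is nonnegative everywhere and at least $1$ for $t\le0$. On $[0,1]$ it satisfies $tP(t)\le1/m^2$.

Now $\bar S=q_0P(t)+q_-\ge0$. If $t\le0$, then $\bar S\ge1-q_+\ge1/2$ and $u\bar S\le0$. If $0<t\le1$, then $t\bar S\le1/m^2+\delta\le2/m^2$. If $t>1$, then (\ref{pilot}) gives $t\bar S\le t(4t)^{-r-2}\le2/m^2$. Multiplying by $16\sigma$ proves (b).

\end{document}
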